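# The Regret Exponent of Unit-Demand Dynamic Pricing Exceeds 2/3 and Tends to 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of several substitutable items usually sees which item a customer bought, but not what the customer would have paid. With one item, the minimax regret of learning a price over $T$ rounds is $\widetilde\Theta(T^{2/3})$, and the same rate was recently shown to hold for the two prices of bilateral trade. We show that it fails for substitutes. With two items and i.i.d. unit-demand buyers, every policy has worst-case regret at least $T^{13/19-o(1)}$. With $d$ items, the lower bound rises to $T^{3/4-1/(4d+4)-o(1)}$. Conversely, regret $\widetilde O(T^{3/4})$ is attainable for every fixed $d$, even against adversarial buyers. Thus the rate $T^{2/3}$ is attainable only for a single item, and the best exponent that holds for every number of items is exactly $3/4$.

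## 1 Introduction

Products are seldom priced in isolation. When an airline raises the fare of its morning flight, some travelers move to the evening flight and others stay home. The airline records these choices, but never sees the valuations behind them. It must find good fares by experimenting, and each experiment at poor fares costs revenue.

The standard description of such customers is the *unit-demand*, or random utility, model. A buyer with values $v\in[0,1]^d$ who faces prices $p\in[0,\infty)^d$ chooses
$$A(v,p)\triangleq\operatorname*{argmax}_{a\in\{0,1,\dots,d\}}\,(v_a-p_a), \tag{1}$$
where $a=0$ means no purchase and $v_0=p_0=0$. We make no assumption on the joint distribution of the values.

For $d=1$, Kleinberg and Leighton (2003) showed that the minimax regret is $\widetilde\Theta(T^{2/3})$. For $d\ge2$, a bandit algorithm on a price grid gives $\widetilde O(T^{(d+1)/(d+2)})$, while the best published lower bound we know is the single-item one. This leaves two basic questions. *Is pricing several items harder than pricing one? If so, how large does the exponent become as items are added?* We answer both.

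Our contributions are as follows.

1. In Section 2 we construct value distributions whose optimal prices are prescribed by arbitrary constraints on price differences. This is the common basis of our lower bounds.
2. In Section 3 we prove a lower bound of $T^{13/19-o(1)}$ for two items.
3. In Section 4 we prove a lower bound of $T^{(3k+4)/(4k+6)-o(1)}$ for $2k+1$ items. The exponent is $7/10$ for three items and $5/7$ for five, and it tends to $3/4$.
4. In Section 5 we prove an upper bound of $\widetilde O(T^{3/4})$ for every fixed $d$ and every sequence of buyers. Hence the limit $3/4$ is exact.

We do not determine the exact exponent for an individual $d\ge2$.

### 1.1 Related work

Learning several prices has mostly been studied in two ways. The first treats revenue as a generic regular function, which gives exponents that tend to one with the dimension (Besbes and Zeevi, 2012; Kleinberg et al., 2019). The second assumes a parametric choice model, such as the multinomial logit, and obtains regret of order $\sqrt T$ up to logarithms (Javanmard et al., 2019). Neither determines the difficulty of model (1) with an unknown distribution.

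The closest work concerns markets in which a trade takes place only if every agent accepts, and the learner observes that single bit. Castiglioni et al. (2026a) learn a multivariate cumulative distribution function (cdf) on a grid from $\widetilde O(\varepsilon^{-3})$ such bits, which gives regret $\widetilde O(T^{3/4})$. Castiglioni et al. (2026b) improve this to $\widetilde O(T^{7/10})$ in two dimensions. For profit in bilateral trade, Castiglioni et al. (2026c) ask whether two prices are harder to learn than one. They and Brüstle et al. (2026) show that they are not, by attaining $\widetilde O(T^{2/3})$. We show that for substitutes the answer is the opposite.

The lower bounds are our main results. They use Myerson's (1981) payment identity, Behrend's (1946) progression-free sets in the manner of Ruzsa and Szemerédi (1978), and a tensor expansion of sparse-grid type (Smolyak, 1963).

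The upper bound combines three known ideas. Choice probabilities are multivariate cdfs of utility differences (McFadden, 1981; Bracale et al., 2025, Section 3). A cdf is controlled by few boxes of large mass (Castiglioni et al., 2026a). Adversarial regret can be bounded through a Bayesian information argument (Russo and Van Roy, 2016; Bubeck et al., 2015), an approach that Brüstle et al. (2026) also take for bilateral trade.

## 2 Unit-demand dynamic pricing

In round $t$ the seller posts $p_t$, observes $A_t=A(v_t,p_t)$, and earns $p_{t,A_t}$. Ties in (1) go to the largest index. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. For a value distribution $P$, define the demand and the revenue by
$$D(p;P)\triangleq\int e_{A(v,p)}\,dP(v),\qquad R(p;P)\triangleq\sum_a p_aD_a(p;P).$$
Both extend linearly to signed measures. The minimax regrets for i.i.d. and for obliviously adversarial buyers are
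$$\mathrm{Reg}_d(T)\triangleq\inf_{\text{policy}}\sup_P\Big\{T\sup_pR(p;P)-\mathbb E\sum_t R(p_t;P)\Big\},$$
$$\mathrm{Reg}^{\rm adv}_d(T)\triangleq\inf_{\text{policy}}\sup_{v_1,\dots,v_T}\Big\{\sup_p\sum_tp_{A(v_t,p)}-\mathbb E\sum_tp_{t,A_t}\Big\}.$$
We have $\mathrm{Reg}_d\le\mathrm{Reg}^{\rm adv}_d$. The quantity $\mathrm{Reg}_d(T)$ is nondecreasing in $T$. It is also nondecreasing in $d$, since we can add worthless items and give them the lowest indices.

Throughout, $d$ is fixed, $c$ and $C$ denote positive constants depending only on $d$, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.1 Shaping the revenue function

Put $b=1/(16d^2)$ and $w=b/8$. Our hard instances have optimal prices near $(b,2b,\dots,db)$. For nonempty $S\subseteq[d]$, let
$$\mathcal V_S\triangleq\{v:\ |v_i-ib|\le w\text{ for }i\in S,\ \ v_i=0\text{ for }i\notin S\}.$$
Let $\mathcal L$ be the sum over $S$ of the $|S|$-dimensional Lebesgue measures on $\mathcal V_S$. Let $v^{(0)}=0$, and let $v^{(a)}$ be the buyer who values item $a$ at one and all others at zero.

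**Lemma 1.** *There is $c_0>0$, depending only on $d$, with the following property. Let $\mathcal C_{ij}\subseteq\mathbb R$, for $0\le j<i\le d$, be nonempty closed sets with $\mathcal C_{i0}\subseteq[ib-w,ib+w]$. Put*
$$\mathrm{viol}(p)\triangleq\max_{j<i}\operatorname{dist}(p_i-p_j,\mathcal C_{ij}).$$
*Then there are a distribution $P_0$ and a number $R^\star$ such that, with $\mathrm{gap}(p)\triangleq R^\star-R(p;P_0)$:*

*(a) $\mathrm{gap}(p)\ge c_0\min\{\mathrm{viol}(p),w\}$ for all $p$, and $\mathrm{gap}(p)=0$ if $\mathrm{viol}(p)=0$;*

*(b) $P_0\ge c_0\big(\mathcal L+\sum_{a=0}^d\delta_{v^{(a)}}\big)$.*

All proofs are in Appendix A. The idea here is to multiply a fixed value vector by an equal-revenue random scalar. Such a population pays the same expected amount at every price near the reference point, and never pays more elsewhere. Small changes to the scalar's law then penalize individual price differences.

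### 2.2 Hiding a better price

We perturb $P_0$ so that one of its optimal prices becomes better by $\varepsilon$. The perturbation should be hard to detect at any price, and especially at prices that cost little to try.

**Lemma 2.** *Let $P_0$ be as in Lemma 1, and let $\xi$ be uniform on a finite set. Let $\nu_\xi$ be signed measures of total mass zero on $\bigcup_S\mathcal V_S$. Suppose that $0<\varepsilon\le c$, $\Gamma\ge\varepsilon^{-2}$, and:*

*(H1) $\nu_\xi\ge-c_0\mathcal L$ for every $\xi$;*

*(H2) for every $\xi$, some $p_\xi$ has $\mathrm{gap}(p_\xi)=0$ and $R(p_\xi;\nu_\xi)\ge\varepsilon$;*

*(H3) $\mathbb E_\xi\|D(p;\nu_\xi)\|^2\le(\mathrm{gap}(p)+\varepsilon)/\Gamma$ for every $p$.*

*Then $\mathrm{Reg}_d(T)\ge c\Gamma$ for all $T\ge\Gamma/\varepsilon$.*

**Example (one item).** Cut an interval of optimal prices into about $1/\varepsilon$ pieces. In a random piece, move mass of order $\varepsilon$ from the lower half to the upper half. This gives $\Gamma$ of order $\varepsilon^{-2}$, the familiar $T^{2/3}$ tradeoff.

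To do better, we need many more than $1/\varepsilon$ candidate prices, and they cannot each own mass $\varepsilon$. We therefore gather mass near the chosen candidate by moves that change no demand at any near-optimal price.

### 2.3 Progression-free price levels

Given a unit $\eta>0$, we use the *local coordinates*
$$x_i=(p_i-ib)/\eta,\qquad y_i=(v_i-ib)/\eta.$$
In these units, item $i$ has surplus $y_i-x_i$. A price is *regular* if $\mathrm{viol}(p)\le0.05\eta$. In both constructions $\eta\le w$, so Lemma 1 gives
$$\mathrm{gap}(p)\ge c\eta\quad\text{at every irregular price.} \tag{2}$$

Let $n=2^h$. By Behrend (1946), there are $m=n^{1+o(1)}$ and $K=\{\kappa_1<\dots<\kappa_n\}\subseteq[m]$ such that
$$\kappa+\kappa'=2\kappa''\ \text{ with }\kappa,\kappa',\kappa''\in K\quad\Longrightarrow\quad\kappa=\kappa'=\kappa''. \tag{3}$$

Let $O_r^\pm$ be the uniform distribution on $\kappa_r\pm[0.3,0.4]$. Given $r\in[n]$, let $[n]=I_0\supset I_1\supset\dots\supset I_h=\{r\}$ be the dyadic blocks containing $r$. Define
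$$U_\ell\triangleq\frac1{2|I_\ell|}\sum_{\rho\in I_\ell}(O_\rho^++O_\rho^-),\qquad W\triangleq O_r^+-O_r^-.$$
The distribution $U_0$ does not depend on $r$ and has density at most $5/n$. For every $\ell\ge1$ and every integer $\kappa$,
$$|W|=2U_h,\qquad |U_\ell-U_{\ell-1}|\le2^{\ell-1}U_0,\qquad W((\kappa,\infty))=\mathbf 1\{\kappa=\kappa_r\}. \tag{4}$$

## 3 Lower bound for two items

**Theorem 3.** *For every $d\ge2$, $\mathrm{Reg}_d(T)\ge T^{13/19-o(1)}$.*

To see the mechanism, suppose the seller raises $p_1$ and lowers $p_2$. One buyer switching from item 1 to nothing, together with another switching from nothing to item 2, looks exactly like one buyer switching from item 1 to item 2. We can therefore exchange these kinds of marginal buyers without being seen.

### 3.1 The optimal prices

Let $d=2$, $M=n^3$, $s=1000m$ and $\eta=w/(4sM)$. Apply Lemma 1 with the constraints
$$x_1\in s\mathbb Z+K,\qquad x_2\in s\mathbb Z-K,\qquad x_1-x_2\in s\mathbb Z+2K,$$
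where the first two are restricted to $|x_i|\le w/\eta$.

At a regular price, each of these three quantities is within $0.05$ of an admissible integer. The three integers satisfy the same linear relation as the quantities. Since $s>2m$, property (3) shows that $x$ is within $0.05$, coordinatewise, of a point
$$x(q,\kappa)\triangleq sq+(\kappa,-\kappa),\qquad q\in\mathbb Z^2,\ \kappa\in K.$$
We call $q$ a *cell*.

### 3.2 Invisible perturbations

We use one family of buyers for each pair of alternatives.

| $f$ | pair | $\pi_f(y)$ | $\alpha_f$ | $\beta_f$ | $\gamma_f$ |
|---|---|---|---|---|---|
| 1 | $(1,0)$ | $y_1$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
| 2 | $(0,2)$ | $-y_2$ | $(1,0)$ | $(0,-1)$ | $(1,1)$ |
| 3 | $(1,2)$ | $(y_1-y_2)/2$ | $(1,1)$ | $(2,0)$ | $(0,1)$ |

A buyer strictly prefers the first member of pair $f$ exactly when $\pi_f(y)>\pi_f(x)$. We have $\pi_f(\alpha_f)=0$, $\pi_f(\beta_f)=1$ and $\pi_f(\kappa,-\kappa)=\kappa$. The comparison within each of the other two pairs is invariant under translation along $\beta_f$ or along $\gamma_f$.

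Define the *anchors* $o^f_q\triangleq s(q-\alpha_f/2)$. Let $\omega$ and $\omega'$ be independent and uniform on $[0,m]$ and $[6m,7m]$, respectively. For a signed measure $\mu$ on $\operatorname{supp}U_0$, put
$$L^f_q(\mu)\triangleq\int\mathbb E\big[\delta_{Y}-\delta_{Y+\omega'\gamma_f}\big]\,d\mu(z),\qquad Y=o^f_q+z\beta_f+\omega\alpha_f. \tag{5}$$
The subtracted copy cancels the effect of $\mu$ on the other two pairs, except near the anchor.

An *array* $G=(G_q)_{q\in\mathbb Z^2}$ is a family of signed measures of mass zero on $\operatorname{supp}U_0$, only finitely many of them nonzero. Define
$$\nu^f[G]\triangleq\sum_qL^f_q(G_q-G_{q-\alpha_f}).$$

**Lemma 4.** *(a) At a regular price near $x(q,\kappa)$,*
$$D(p;\nu^f[G])=G_q((\kappa,\infty))\,\zeta_f,$$
*where $\zeta_1=e_1-e_0$, $\zeta_2=e_0-e_2$ and $\zeta_3=e_2-e_1$.*

*(b) At any price, $D(p;\nu^f[G])$ is a sum of at most three terms of the form $\int\psi\,dG_q$. The cells $q$ and the functions $\psi:[0,m+1]\to\mathbb R^3$ do not depend on $G$, and each $\psi$ has total variation at most $8$.*

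Since $\zeta_1+\zeta_2+\zeta_3=0$, the measure $\sum_f\nu^f[G]$ changes no demand at any regular price.

### 3.3 The hard instances

For $i,j\ge0$, let
$$\varphi_\ell(i,j)\triangleq\Big(1-\frac{\max\{i,j\}}n\Big)_+\Big(1-\frac{\min\{i,j\}}{2^\ell}\Big)_+,$$
and let $\varphi_\ell=0$ outside this quadrant. Draw $\xi=(q^\star,r)$ uniformly from $[M]^2\times[n]$. Define the arrays
$$F_q\triangleq\sum_{\ell=1}^h\varphi_\ell(q)(U_\ell-U_{\ell-1}),\qquad G_q\triangleq2F_{q-q^\star}+2F_{q-q^\star-\alpha_1},\qquad B_q\triangleq\mathbf 1\{q=q^\star\}W.$$
For a scale $\varepsilon_0$ fixed in the proof, set
$$\nu_\xi\triangleq\varepsilon_0\Big(\nu^1[B]+\sum_{f=1}^3\nu^f[G]\Big). \tag{6}$$

The first term raises the demand for item 1 at one of $M^2n$ candidate prices. The second invisibly supplies the mass that the first removes. We can take $\varepsilon_0$ close to $M^{-2}$, so there are about $n/\varepsilon_0$ candidates, compared with $1/\varepsilon_0$ in the single-item example.

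## 4 Lower bound for many items

**Theorem 5.** *For every $k\ge1$ and $d\ge2k+1$,*
$$\mathrm{Reg}_d(T)\ge T^{\frac{3k+4}{4k+6}-o(1)}=T^{\frac34-\frac1{8k+12}-o(1)}.$$

Here the extra demand for item 1 appears only when each of $k$ pairs of auxiliary items is priced at a hidden level. Each pair multiplies the number of candidates by $n$.

### 4.1 The optimal prices

Let $d=2k+1$ and $\eta=w/(2m)$. Apply Lemma 1 with the constraints $x_1\in[m]+[0,0.1]$ and, for each $j\in[k]$,
$$x_{2j}\in K,\qquad x_{2j+1}\in-K,\qquad x_{2j}-x_{2j+1}\in2K.$$
Leave all other differences unconstrained. By (3), at a regular price each $(x_{2j},x_{2j+1})$ is within $0.05$ of $(\kappa^j,-\kappa^j)$ for some $\kappa^j\in K$.

### 4.2 The hard instances

For a signed measure $\mu$ on $\operatorname{supp}U_0$, define two measures on the values of pair $j$, with $z$ distributed according to $\mu$:

- under $\mathsf P(\mu)$, $y_{2j}=z$ and item $2j+1$ is worthless;
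- under $\mathsf Q(\mu)$, $y_{2j+1}=-z$ and item $2j$ is worthless.

At a regular price, exactly one of these two buyers can afford her auxiliary item, whatever $z$ is. Moving both together therefore leaves unchanged the mass of buyers who are deciding between item 1 and nothing.

Let $H=(k+1)h$ and $N=2^H=n^{k+1}$. The index $\xi$ consists of independent uniform choices of:

- a window $J_0$ among the $m$ intervals $i+[0,0.1]$, $i\in[m]$;
- one of its $N$ equal subintervals, denoted $J_H$;
- indices $r_1,\dots,r_k\in[n]$.

Let $J_0\supset\dots\supset J_H$ be the dyadic chain, and let $\Theta_i$ be the uniform distribution of $y_1$ on $J_i$. Let $Z$ be the uniform distribution on the upper half of $J_H$ minus that on the lower half, so that $|Z|=2\Theta_H$.

Write $U_{j,\ell}$, $W_j$ and $I_{j,\ell}$ for the objects of Section 2.3 with $r=r_j$. Put
$$V_{j,\ell}\triangleq\mathsf P(U_{j,\ell})+\mathsf Q(U_{j,\ell}),\qquad\sigma_{j,0}\triangleq V_{j,0},\qquad\sigma_{j,\ell}\triangleq V_{j,\ell}-V_{j,\ell-1}\quad(\ell\ge1).$$
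For $\boldsymbol\ell\in\{0,\dots,h\}^k$, let $\sigma_{\boldsymbol\ell}=\bigotimes_j\sigma_{j,\ell_j}$ and $|\boldsymbol\ell|=\sum_j\ell_j$. Set
$$\nu_\xi\triangleq\varepsilon_0\Big(Z\otimes\bigotimes_j\mathsf Q(W_j)+2^{k+1}\sum_{\boldsymbol\ell}(\Theta_H-\Theta_{H-|\boldsymbol\ell|})\otimes\sigma_{\boldsymbol\ell}\Big). \tag{7}$$

Again the first term creates the better price, and the others supply its mass. Term $\boldsymbol\ell$ extends over $2^{|\boldsymbol\ell|}$ subintervals of $y_1$, but a given set of auxiliary prices exposes it only with probability of order $2^{-|\boldsymbol\ell|}$. These two factors cancel.

## 5 Regret analysis under adversarial values

We now show that adding items cannot push the exponent beyond $3/4$. Let $N$ now denote the power of two in $[T,2T)$. Let $L=\log_2(4N)$ and $\mathcal G=\{0,1/N,\dots,2\}^d$. The main step is that about $1/\varepsilon$ test prices reveal any improvement over a known reference distribution.

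**Lemma 6.** *For every distribution $\bar P$ and every $\varepsilon\in(0,1)$, there is a nonempty $\mathcal Q\subseteq\mathcal G$ with $|\mathcal Q|\le CL^d/\varepsilon$ such that, for all distributions $P$ and all $p\in\mathcal G$,*
$$R(p;P)-R(p;\bar P)\le CL^d\Big(\varepsilon+\max_{p'\in\mathcal Q}\|D(p';P)-D(p';\bar P)\|\Big).$$

**Theorem 7.** *For every $d$ and $T\ge2$, $\mathrm{Reg}^{\rm adv}_d(T)\le CT^{3/4}\log^{2d}T$.*

**Remark.** The policy in Theorem 7 comes from the minimax theorem, and we make no claim about its running time.

Combining the three theorems, with $k=\lfloor(d-1)/2\rfloor$ when $d\ge3$, gives the following.

**Corollary 8.** *For every fixed $d\ge2$,*
$$T^{\max\left\{\frac{13}{19},\ \frac34-\frac1{4d+4}\right\}-o(1)}\le\mathrm{Reg}_d(T)\le\mathrm{Reg}^{\rm adv}_d(T)\le T^{\frac34+o(1)}.$$

The lower bound exceeds the exponent $2/3$ of Kleinberg and Leighton (2003) for every $d\ge2$. The upper bound improves on the grid exponent $(d+1)/(d+2)$ for every $d\ge3$. The gap between those two earlier exponents tends to $1/3$, whereas the gap in Corollary 8 tends to zero.

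## 6 Conclusions

Learning to price two substitutes is polynomially harder than learning to price one item, even though the seller sees which item was bought. The effect of dimension is nevertheless bounded: the regret exponent converges to $3/4$ for both i.i.d. and adversarial buyers.

*What is the exponent for a given number of items?* For two items our results place it in $[13/19,3/4]$, and we do not know whether $3/4$ is reached at any finite $d$. Our hard instances also rely on correlation between item values, so they do not settle the case of independent values.

## Appendix A. Proofs

### Proof of Lemma 1

**Step 1: scaled buyers.** Put $\lambda_0=b/2$, and let $g:[0,1]\to[0,1/2]$ be $1/2$-Lipschitz. Then $(1-g(\lambda))/\lambda$ is nonincreasing on $(0,1]$. So there is a random variable $\Lambda\in(0,1]$ with
$$\Pr(\Lambda\ge\lambda)=\min\{1,\lambda_0(1-g(\lambda))/\lambda\},\qquad0<\lambda\le1.$$
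Its only atom is at $1$, and that atom has mass at least $\lambda_0/2$. For $u\in[0,1]^d$ with $\max_iu_i=1$, let $P_{u,g}$ be the law of $\Lambda u$.

Fix $p$. The function $\lambda\mapsto\max_a(\lambda u_a-p_a)$, with $u_0=0$, is convex and piecewise linear on $[0,\infty)$ and vanishes at zero. Let $\lambda_1<\lambda_2<\cdots$ be its positive breakpoints, and let $\Delta_1,\Delta_2,\dots$ be the jumps in slope. Then $\sum_l\Delta_l\le1$, with equality if all prices are positive. The payment rises by $\lambda_l\Delta_l$ at $\lambda_l$. Hence, for every $p$,
$$R(p;P_{u,g})\le\sum_{l\ge1}\Delta_l\lambda_l\Pr(\Lambda\ge\lambda_l)\le\lambda_0. \tag{8}$$
If all prices are positive and all breakpoints lie in $[\lambda_0,1)$, then
$$R(p;P_{u,g})=\lambda_0\Big(1-\sum_{l\ge1}\Delta_lg(\lambda_l)\Big). \tag{9}$$
We call $\lambda_0-R(p;P_{u,g})$ the *deficit*.

**Step 2: the components.** Let $\mathcal K=\{p:|p_i-ib|\le2w\text{ for all }i\}$.

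(i) For each item $i$, take $u=v^{(i)}$ and $g(\lambda)=\frac12\min\{\operatorname{dist}(\lambda,\mathcal C_{i0}),w\}$. The revenue is at most $p_i\Pr(\Lambda\ge p_i)$. So for every $p$ the deficit is at least $\frac{\lambda_0}2\min\{\operatorname{dist}(p_i,\mathcal C_{i0}),w\}$, with equality on $\mathcal K$.

(ii) For each pair $i>j\ge1$, take $u=v^{(i)}+(1-\frac1{8d})v^{(j)}$ and
$$g(\lambda)=\tfrac12\min\big\{\operatorname{dist}(\tfrac\lambda{8d},\mathcal C_{ij}),\ w,\ (\lambda-2db)_+\big\}.$$
For $p\in\mathcal K$, the breakpoints are $p_j/u_j\in[\lambda_0,2db]$ and $8d(p_i-p_j)\in[4db,1/2]$. By (9), the deficit on $\mathcal K$ is $\frac{\lambda_0}{16d}\min\{\operatorname{dist}(p_i-p_j,\mathcal C_{ij}),w\}$.

(iii) For each nonempty $S$, with $i=\max S$, take $g=0$ and average over a random $u$. Here $u_i=1$, the coordinates in $S\setminus\{i\}$ are independent and uniform on $[0,1-\frac1{2d}]$, and the rest are zero.

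For $p\in\mathcal K$, the first breakpoint is at least $\min_{a\ge1}p_a\ge\lambda_0$. Item $i$ is strictly best at $\lambda=1/2$, because $p_i<1/(4d)$. So the deficit on $\mathcal K$ is zero.

Every $v\in\mathcal V_S$ has $v_i\in(\lambda_0,1)$ and $v_j/v_i\le1-\frac1{2d}$ for $j\ne i$. This component therefore has density at least $\lambda_0v_i^{-|S|-1}\ge\lambda_0$ on $\mathcal V_S$.

**Step 3: the mixture.** Let $P_0$ be the uniform mixture of these components and $\delta_{v^{(0)}}$. Let $R^\star$ be $\lambda_0$ times the total weight of components (i)–(iii). Then $\mathrm{gap}(p)$ is the weighted sum of the deficits, all of which are nonnegative by (8).

On $\mathcal K$, part (a) follows from the formulas above. Outside $\mathcal K$ we have $\mathrm{viol}(p)>w$, and some component of type (i) has deficit at least $\lambda_0w/2$. Part (b) follows from the atoms in (i), the densities in (iii), and the component $\delta_{v^{(0)}}$. ∎

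### Proof of Lemma 2

By (H1) and Lemma 1(b), $P_\xi\triangleq P_0+\nu_\xi$ is a probability distribution with mass at least $c_0$ on each $v^{(a)}$.

Suppose $D_a(p;\nu_\xi)\ne0$. If $a\ge1$, then $p_a<1$. If $a=0$, then all prices are positive. In either case $v^{(a)}$ chooses $a$, so $D_a(p;P_\xi)\ge c_0$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(D(p;P_0)\,\|\,D(p;P_\xi)\big)\le\|D(p;\nu_\xi)\|^2/c_0.$$

Consider the first $T_0=\lfloor c_0\Gamma/(16\varepsilon)\rfloor$ rounds of any policy. If its regret under $P_0$ exceeds $\varepsilon T_0$, we are done. Otherwise, (H3) gives
$$\mathbb E_\xi\,\mathbb E_{P_0}\sum_{t\le T_0}\|D(p_t;\nu_\xi)\|^2\le\frac{2\varepsilon T_0}\Gamma\le\frac{c_0}8. \tag{10}$$
By the chain rule and Pinsker's inequality, the total variation distance between the histories under $P_0$ and $P_\xi$ is at most $1/4$ on average over $\xi$.

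Let $N_\xi$ count the rounds with $R(p_t;\nu_\xi)>\varepsilon/2$. Items priced above one are never bought, so $R(p;\nu_\xi)\le\|D(p;\nu_\xi)\|$. Then (10) gives
$$\mathbb E_\xi\mathbb E_{P_0}N_\xi\le\frac{c_0}{2\varepsilon^2}\le\frac{T_0}4,$$
because $\Gamma\ge\varepsilon^{-2}$ and $\varepsilon$ is small. Hence $\mathbb E_\xi\mathbb E_{P_\xi}N_\xi\le T_0/2$.

By (H2), every round not counted by $N_\xi$ has regret at least $\varepsilon/2$ under $P_\xi$. The average regret is thus at least $\varepsilon T_0/4\ge c\Gamma$. ∎

### Proof of Lemma 4

Fix $f$ and the local price $x$, and write $o_q=o^f_q$. With $Y$ as in (5), let
$$\psi_q(z)=\mathbb E\big[e_{A(Y,x)}-e_{A(Y+\omega'\gamma_f,x)}\big],\qquad z\in[0,m+1].$$
Then $D(p;L^f_q(\mu))=\int\psi_q\,d\mu$. The three choice regions are convex, so the choice changes at most twice along a segment. Hence $\psi_q$ has total variation at most $8$. All buyers involved lie within $\ell_\infty$-distance $12m$ of $o_q$.

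Call $q$ *near* if $\|o_q-x\|_\infty\le100m$. At most one cell is near. For any other cell, the largest and smallest of the anchor surpluses
$$0,\qquad o_{q,1}-x_1,\qquad o_{q,2}-x_2$$
differ by more than $100m$. The alternative with the smallest is never chosen, so the choice is a comparison within the remaining pair. There are three cases.

- The remaining pair is not pair $f$. The comparison is invariant along $\beta_f$ or $\gamma_f$, so $\psi_q$ is constant.
- It is pair $f$, and $|\pi_f(o_q-x)|>12m$. All the buyers choose alike, so $\psi_q=0$.
- It is pair $f$, and $|\pi_f(o_q-x)|\le12m$. We call such a cell *active*.

The first two cases contribute nothing, because the increments of $G$ have mass zero.

The cells with $|\pi_f(o_q-x)|\le12m$ form at most one line in direction $\alpha_f$. On this line, the two anchor surpluses of pair $f$ differ by at most $24m$. So at a cell that is not near, the third surplus is either the smallest or the largest. For $f=1,2$ it is the smallest when the anchor lies behind $x$ in direction $\alpha_f$. For $f=3$ it is the smallest when the anchor lies ahead of $x$.

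The active cells, if there are any, therefore form a half-line. They share one function $\psi$, since their buyers' choices depend only on $\pi_f$. Their contributions telescope to a single term $\pm\int\psi\,dG_q$. The near cell adds at most two terms. This proves (b).

Now let $x$ be regular and near $x(q,\kappa)$. No cell is near. For $f=1,2$ the active cells are $q-i\alpha_f$ with $i\ge0$, and their increments sum to $G_q$. For $f=3$ they are $q+i\alpha_f$ with $i\ge1$, and their increments sum to $-G_q$.

At an active cell, $Y$ chooses the first member of pair $f$ exactly when $z>\kappa$, because $\operatorname{supp}U_0$ is at distance $0.3$ from the integers. The choice of $Y+\omega'\gamma_f$ does not depend on $z$, because $|\pi_f(\omega'\gamma_f)|\ge3m$. This proves (a). ∎

### Proof of Theorem 3

We verify the hypotheses of Lemma 2 for (6). Every buyer involved has local coordinates at most $s(M+n+2)\le4sM$ in absolute value. So $\nu_\xi$ is supported on $\mathcal V_{\{1,2\}}$, and it has mass zero by (5).

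**Step 1: feasibility.** We claim that $F_q-F_{q-\alpha_f}\ge-hU_0$ for all $q$ and $f$.

- If $q$ is outside the nonnegative quadrant, so is $q-\alpha_f$, and the increment is zero.
- If $q$ is inside and $q-\alpha_f$ is outside, then $q$ has a zero coordinate. All $\varphi_\ell(q)$ equal one number $\varphi\in[0,1]$, and the increment is $\varphi(U_h-U_0)$. At $q=0$ it is $U_h-U_0$.
- If both are inside, then $\varphi_\ell$ changes by at most $1/n+2^{-\ell}\le2^{1-\ell}$. The claim follows from (4).

Write $\nu_\xi=\varepsilon_0\sum_{f,q}L^f_q(\mu_{f,q})$. The array $B$ contributes $W$ to $\mu_{1,q^\star}$ and $-W$ to $\mu_{1,q^\star+\alpha_1}$. At each of these two places, one summand of $G$ contributes $2(U_h-U_0)$, and $2U_h=|W|$. Thus
$$\mu_{f,q}\ge-4hU_0\qquad\text{for all }f,q.$$
Since $\mu_{f,q}$ has mass zero, its positive part has mass at most $4h$.

The negative part of $L^f_q(\mu_{f,q})$ has two sources. The first is the image of $\mu_{f,q}^-$ under $Y$, which has local density at most $20h/(nm)$. The second is the image of $\mu_{f,q}^+$ under $Y+\omega'\gamma_f$. The smoothing by $(\omega,\omega')$ gives it local density at most $4h/m^2\le4h/(nm)$.

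Different anchors have disjoint supports. In the original coordinates, $\nu_\xi^-$ therefore has density at most $24\varepsilon_0h/(nm\eta^2)$. So (H1) holds with
$$\varepsilon_0=\frac{c_0nm\eta^2}{24h}=n^{-6+o(1)},\qquad\text{where }\eta=n^{-4+o(1)}.$$

**Step 2: regular prices.** By Lemma 4(a) and (4), at a regular price near $x(q,\kappa)$,
$$D(p;\nu_\xi)=\varepsilon_0\,\mathbf 1\{q=q^\star,\ \kappa=\kappa_r\}\,(e_1-e_0).$$
So (H2) holds at $x(q^\star,\kappa_r)$ with $\varepsilon=\varepsilon_0b/2$. Also,
$$\mathbb E_\xi\|D(p;\nu_\xi)\|^2\le\frac{4\varepsilon_0^2}{M^2n}=n^{-19+o(1)}. \tag{11}$$

**Step 3: arbitrary prices.** Fix a cell $q$ and a function $\psi$ of total variation at most $8$. The norm of $\int\psi\,d(U_\ell-U_{\ell-1})$ is at most the variation of $\psi$ on the convex hull of $\operatorname{supp}U_{\ell-1}$. As $r$ varies, this hull is uniform over $2^{\ell-1}$ disjoint intervals. Hence
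$$\mathbb E_r\Big\|\int\psi\,d(U_\ell-U_{\ell-1})\Big\|^2\le C2^{-\ell}.$$

The function $\varphi_\ell$ takes values in $[0,1]$ and is nonzero on at most $2n2^\ell$ cells. Since $q^\star$ is uniform and independent of $r$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\xi\Big\|\int\psi\,dG_q\Big\|^2\le Ch\sum_{\ell=1}^h\frac{n2^\ell}{M^2}\,2^{-\ell}=\frac{Ch^2n}{M^2}.$$
Also, $\mathbb E_\xi\|\int\psi\,dB_q\|^2\le C/M^2$. By Lemma 4(b), every price satisfies
$$\mathbb E_\xi\|D(p;\nu_\xi)\|^2\le\frac{C\varepsilon_0^2h^2n}{M^2}=n^{-17+o(1)}. \tag{12}$$

**Putting the bounds together.** At regular prices, use (11) and $\varepsilon=n^{-6+o(1)}$. At irregular prices, use (12) and (2). Then (H3) holds with some $\Gamma=n^{13+o(1)}$, which exceeds $\varepsilon^{-2}$ for large $n$.

Given $T$, take the largest $n=2^h$ with $\Gamma/\varepsilon\le T$. Then $T=n^{19+o(1)}$, and Lemma 2 gives $\mathrm{Reg}_2(T)\ge T^{13/19-o(1)}$. Monotonicity in $d$ completes the proof. ∎

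### Proof of Theorem 5

We verify the hypotheses of Lemma 2 for (7). Each term has a first factor of mass zero. Each is supported on $\bigcup_S\mathcal V_S$, because $\eta(m+1)\le w$.

**Step 1: feasibility.** By telescoping and (4),
$$2^{k+1}\sum_{\boldsymbol\ell}\Theta_H\otimes\sigma_{\boldsymbol\ell}=2\Theta_H\otimes\bigotimes_j2V_{j,h}\ \ge\ \Big|Z\otimes\bigotimes_j\mathsf Q(W_j)\Big|.$$
We also have $\Theta_{H-|\boldsymbol\ell|}\le N2^{-|\boldsymbol\ell|}\Theta_0$ and $|\sigma_{\boldsymbol\ell}|\le2^{|\boldsymbol\ell|}\bigotimes_jV_{j,0}$. Therefore
$$\nu_\xi\ge-2^{k+1}\varepsilon_0(h+1)^kN\;\Theta_0\otimes\bigotimes_jV_{j,0}.$$
The product measure on the right has density at most $Cn^{-k}\eta^{-k-1}$ with respect to $\mathcal L$. So (H1) holds with
$$\varepsilon_0=\frac{c\,n^k\eta^{k+1}}{(h+1)^kN}=n^{-(k+2)+o(1)},\qquad\text{where }\eta=n^{-1+o(1)}.$$

**Step 2: regular prices.** As $y_1$ ranges over $J_0$, the surplus of item 1 stays within $0.15$ of a single integer. The surplus of each valued auxiliary item is at distance at least $0.25$ from every integer. Worthless items are never bought. So the choice can depend on $y_1$ only if every auxiliary item has negative surplus, and then item 1 is bought exactly when $y_1\ge x_1$.

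For a measure $\mu$ on the values of pair $j$, let $\mathrm{neg}(\mu)$ be the mass it gives to buyers for whom both items have negative surplus. For any $\theta$ of mass zero on $J_0$, and the auxiliary factors $\mu_j$ appearing in (7),
$$D\Big(p;\theta\otimes\bigotimes_j\mu_j\Big)=\theta([x_1,\infty))\prod_j\mathrm{neg}(\mu_j)\,(e_1-e_0).$$

The surplus is negative under $\mathsf P$ when $z<\kappa^j$, and under $\mathsf Q$ when $z>\kappa^j$. Hence $\mathrm{neg}(V_{j,\ell})=1$, and $\mathrm{neg}(\sigma_{j,\ell})=0$ for $\ell\ge1$. So every term of (7) with $\boldsymbol\ell\ne0$ has zero demand. The term with $\boldsymbol\ell=0$ is the zero measure. By (4),
$$D(p;\nu_\xi)=\varepsilon_0Z([x_1,\infty))\prod_j\mathbf 1\{\kappa^j=\kappa_{r_j}\}\,(e_1-e_0).$$

The factor $Z([x_1,\infty))$ lies in $[0,1]$, vanishes outside the interior of $J_H$, and equals one at its midpoint. So (H2) holds with $\varepsilon=\varepsilon_0b/2$, and
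$$\mathbb E_\xi\|D(p;\nu_\xi)\|^2\le\frac{4\varepsilon_0^2}{mNn^k}=n^{-(4k+6)+o(1)}. \tag{13}$$

**Step 3: arbitrary prices.** Fix $p$ and condition on $J_0$. We show that each product term in (7) has mean squared demand at most $C/N$.

Expand the term according to the choice of $\mathsf P$ or $\mathsf Q$ in each pair. In pair $j$, write $z=\kappa_{\rho_j}+o_j$, where the offset $o_j$ is uniform on $[-0.4,-0.3]\cup[0.3,0.4]$. Each term is an average, over the offsets, of signed measures of total variation at most $C$. By Jensen's inequality, it suffices to fix these choices and the offsets, and to show that the demand is nonzero with probability at most $C/N$.

Let $\mathcal I=J_0-x_1$ be the range of the surplus of item 1. It has length $0.1$. The possible surpluses of the valued item of pair $j$ lie in a translate of $\mathbb Z$, so at most one of them lies in $\mathcal I$. Worthless items never have positive surplus. Counting the outside option, there are thus at most $k+1$ critical values of $y_1$ at which any buyer's choice can change. They do not depend on $J_H$ or on $r_1,\dots,r_k$.

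The first term of (7) has zero demand unless the closure of $J_H$ contains a critical value. This has probability at most $C/N$. Similarly, term $\boldsymbol\ell$ has zero demand unless the closure of $J_{H-|\boldsymbol\ell|}$ contains one, which has probability at most $C2^{|\boldsymbol\ell|}/N$.

Next, fix $j$ with $\ell_j\ge1$, and consider the surplus of the valued item of pair $j$ as $\rho_j$ ranges over $I_{j,\ell_j-1}$.

- If it always lies above $\mathcal I$, item 1 is never chosen. The choice does not depend on $y_1$, so the demand is zero.
- If it always lies below $\mathcal I$, this auxiliary item is never chosen. The choice does not depend on $\rho_j$, and the $j$-th factor has mass zero. Again the demand is zero.

The surplus is monotone in $\rho_j$, and at most one index puts it in $\mathcal I$. So at most one of the $2^{\ell_j-1}$ dyadic blocks escapes both cases.

By independence, term $\boldsymbol\ell$ has nonzero demand with probability at most
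$$\frac{C2^{|\boldsymbol\ell|}}N\prod_{j:\ell_j\ge1}2^{1-\ell_j}\le\frac CN.$$
Summing the terms by the Cauchy–Schwarz inequality gives
$$\mathbb E_\xi\|D(p;\nu_\xi)\|^2\le\frac{C\varepsilon_0^2(h+1)^{2k}}N=n^{-(3k+5)+o(1)}. \tag{14}$$

**Putting the bounds together.** By (13), (14) and (2), hypothesis (H3) holds with some $\Gamma=n^{3k+4+o(1)}$. This exceeds $\varepsilon^{-2}$ for large $n$, and $\Gamma/\varepsilon=n^{4k+6+o(1)}$. Choose $n$ as in the proof of Theorem 3, apply Lemma 2, and use monotonicity in $d$. ∎

### Proof of Lemma 6

**Step 1: purchase events are orthants.** Fix an item $a$. For $j\in\{0,\dots,d\}\setminus\{a\}$, let
$$E_j(\tau)=\begin{cases}\{v_a-v_j\ge\tau\}&\text{if }j<a,\\ \{v_a-v_j>\tau\}&\text{if }j>a.\end{cases}$$
Item $a$ is bought at $p$ exactly on $\bigcap_jE_j(p_a-p_j)$.

Conversely, take any thresholds $\tau_j\in[-2,2]\cap\frac1N\mathbb Z$. Put $p_a=\max\{0,\max_j\tau_j\}$, and put $p_j=p_a-\tau_j$ for the other items. Since values are nonnegative, $\bigcap_jE_j(\tau_j)$ already implies $v_a\ge p_a$. So this intersection is exactly the event that $a$ is bought at $p$. Capping the prices at $2$ changes no choice and puts $p$ in $\mathcal G$.

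These thresholds divide each of the $d$ differences $v_a-v_j$ into $2^L$ intervals. By inclusion–exclusion, the mass of any box in the resulting grid is a signed sum of $2^d$ values $D_a(p';\cdot)$ with $p'\in\mathcal G$.

**Step 2: the test prices.** A *dyadic box* is a product of dyadic blocks of these intervals. Its *children* are obtained by halving one side. Call it *heavy* if its $\bar P$-mass exceeds $\varepsilon$. Each point lies in $(L+1)^d$ dyadic boxes, so at most $(L+1)^d/\varepsilon$ are heavy.

Let $\mathcal B_a$ consist of the heavy boxes and their children. Let $\mathcal Q$ contain the $2^d$ prices associated with each box in each $\mathcal B_a$. Then $|\mathcal Q|\le CL^d/\varepsilon$. Writing $\Delta$ for the maximum in the statement, we have $|P(X)-\bar P(X)|\le2^d\Delta$ for every $X\in\mathcal B_a$.

**Step 3: all other prices.** The whole space is heavy. So any dyadic box $X$ that is not heavy lies in some $X'\in\mathcal B_a$ that is not heavy: take the first such box on a chain of children leading to $X$. Then
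$$P(X)-\bar P(X)\le P(X')\le\varepsilon+2^d\Delta.$$
The same upper bound on $P(X)-\bar P(X)$ holds for heavy boxes.

For $p\in\mathcal G$, the event that $a$ is bought is a disjoint union of at most $L^d$ dyadic boxes. Hence
$$D_a(p;P)-D_a(p;\bar P)\le L^d(\varepsilon+2^d\Delta).$$
Multiply by $p_a\in[0,2]$ and sum over $a$. ∎

### Proof of Theorem 7

**Step 1: discretization.** We discount expensive items more than cheap ones, a standard device (Hartline and Koltun, 2005; see also Nisan's lemma in Chawla et al., 2007). Given $p$, cap its entries at $2$. Rank the items $1,\dots,d$ by increasing price, and give the outside option rank zero. Set
$$p'_a=\big(\lfloor Np_a\rfloor-\operatorname{rank}(a)\big)_+/N.$$

Suppose a buyer chooses $a$ at $p$, and that $p_a>(d+1)/N$. Then $a$ is discounted strictly more than every alternative of lower rank. At $p'$ she therefore chooses an item of at least the same rank, and pays at least $p_a-(d+1)/N$. This lower bound is trivial for every other buyer.

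So restricting the benchmark to $\mathcal G$ loses at most $d+1$ over all $T$ rounds.

**Step 2: reduction to a prior.** On $\mathcal G$, a buyer matters only through her choice function, and there are finitely many of these. There are also finitely many deterministic policies on $\mathcal G$. By the minimax theorem, it suffices to bound the expected regret under each known prior on buyer sequences.

Fix such a prior, and let $p^\star$ be the best price in $\mathcal G$ in hindsight. In round $t$, let $\bar P_t$ be the law of $v_t$ given the history. Let $P_t^{p^\star}$ be its law given both the history and $p^\star$.

Set $\varepsilon=T^{-1/4}$, and obtain $\mathcal Q_t$ from Lemma 6 applied to $\bar P_t$. With probability $1-\varepsilon$, post a maximizer of $R(\cdot;\bar P_t)$ on $\mathcal G$. Otherwise, post a uniform element of $\mathcal Q_t$.

**Step 3: regret and information.** Let
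$$\Delta_t=\max_{p'\in\mathcal Q_t}\|D(p';P_t^{p^\star})-D(p';\bar P_t)\|.$$
By Lemma 6, the expected regret in round $t$ is at most
$$\varepsilon+\mathbb E\big[R(p^\star;P_t^{p^\star})-R(p^\star;\bar P_t)\big]\le CL^d(\varepsilon+\mathbb E\Delta_t).$$

Let $\mathsf I_t$ be the mutual information between $p^\star$ and $(p_t,A_t)$, conditional on the history. Given the history, $p_t$ is independent of $(p^\star,v_t)$. Pinsker's inequality therefore gives
$$\mathsf I_t\ge\mathbb E\Big[\frac\varepsilon{|\mathcal Q_t|}\sum_{p'\in\mathcal Q_t}\mathrm{KL}\big(D(p';P_t^{p^\star})\,\|\,D(p';\bar P_t)\big)\Big]\ge\frac{c\,\varepsilon^2}{L^d}\,\mathbb E\Delta_t^2.$$

By the chain rule, $\sum_t\mathsf I_t\le\log|\mathcal G|\le dL$. The Cauchy–Schwarz inequality now bounds the total regret by
$$d+1+CL^d\Big(\varepsilon T+\frac{\sqrt{TL^{d+1}}}{\varepsilon}\Big)\le CT^{3/4}\log^{2d}T.\qquad∎$$
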